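# Exact Estimation in Optimal Time of Band-Limited Trigonometric-Polynomial Disturbances of Unknown Order in a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for trigonometric-polynomial disturbances are usually sized by a bound on the number of sinusoids, and their convergence rate depends on excitation. In this paper, we remove both dependences for the nonautonomous nonlinear systems studied by He and Huang. We assume a known frequency bound $\Omega$ and allow a growing memory. The observers are driven by the integral of the disturbance, which the plant supplies up to bounded noise.

For every $\gamma>\Omega$, a single observer has an error of at most $\gamma$ times the noise amplitude after a finite time. This time depends only on $\gamma$, $\Omega$, and the unknown number $k$ of sinusoids. No observer driven by the same signal can guarantee this earlier, even if it knows $k$, and none can guarantee it for $\gamma<\Omega$. As $k\to\infty$, the optimal time, in units of $1/\Omega$, is exponential in $k$ for fixed $\gamma$. For $\gamma=\alpha\Omega\log k$, it is $\exp(k^{1-\pi\alpha/2+o(1)})$ if $0<\alpha<2/\pi$ and of order $k^2/\log k$ if $\alpha>2/\pi$.

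The optimal observer solves a nonconvex problem. We also give an adaptive observer based on linear programming, which loses constant factors in gain and time and estimates derivatives as well. Combined with an input-to-state stabilizing controller, it rejects matched and unmatched disturbances without persistent excitation.

## 1 Introduction

Rotating parts and flexible structures expose a control system to oscillating loads whose frequencies and number are seldom known. Rejecting such loads is a problem of output regulation. The internal model principle for linear systems is due to Francis and Wonham (1976), and the nonlinear problem was treated by Isidori and Byrnes (1990). Unknown frequencies can be handled by attaching an adaptation law to a canonical internal model (Nikiforov, 1998).

Recently, He and Huang (2026) constructed a canonical internal model for a class of nonautonomous nonlinear systems without using the regulator equations. Their Theorem 3.1 shows that the resulting adaptive observer estimates the disturbance asymptotically. However, the order of the observer must cover the number of sinusoids, and the measurements are assumed exact. Exponential convergence and the estimation of derivatives are obtained under persistent excitation (PE).

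Several works relax the knowledge of the order. The regulators of Marino and Santosuosso (2007) and Isidori, Marconi, and Praly (2012) need only an upper bound on it. The design of Wang, Guay, and Braatz (2026) avoids adaptation but assumes that every modeled mode is present. Closest to our aim, Li and Weiss (2026) dispense with the upper bound for linear plants with Gaussian noise and a known frequency band. However, their result is asymptotic for each fixed signal and gives no time that is uniform in the amplitudes and frequencies. Exact differentiators (see Seeber and Haimovich, 2026) need no exosystem, but they use a bound on a derivative of the signal, and their error is a fractional power of the noise amplitude.

In this paper, we determine how soon an unknown number $k$ of sinusoids with frequencies at most $\Omega$ can be estimated exactly with a prescribed gain $\gamma$ from noise to error. The observers considered are driven by the same signal as that of He and Huang. Theorem 4.1 gives one observer that attains the optimal worst-case time for all $k$ at once, and identifies two thresholds:

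- The task is impossible for $\gamma<\Omega$ and possible for every $k$ when $\gamma>\Omega$.
- As $k\to\infty$, the optimal time passes from stretched exponential to polynomial at $\gamma=(2/\pi)\Omega\log k$.

Theorem 4.2 gives an adaptive observer that only solves linear programs. It has gain $88\gamma$ within six times the optimal time for gain $\gamma$, and it also estimates derivatives.

Both observers store a growing record, whereas that of He and Huang is a differential equation of fixed order that needs no frequency bound. We show that a finite noise gain requires such a bound and that no window of fixed length suffices. Without noise, the bound can be dropped by letting the gain grow arbitrarily slowly. Frequency identification is not considered.

The main tool is a Markov-type inequality. On an interval of length $T$, the best constant bounding the derivative of a sum of $k$ sinusoids by its maximum is shown to be of order
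$$
\frac{k^2}{T}+\Omega\log\Big(e+\frac{k}{\log(e+\Omega T)}\Big),
$$
and the sharp coefficient of the logarithm is $2/\pi$. Erdélyi (2017, Theorems 9.1 and 9.2) proved an upper bound of order $k^{5/2}/T+\sqrt{k}\,\Omega$ and a lower bound of order $k^2/T$. The decay of our second term to $O(\Omega)$ as $T\to\infty$ is what permits a gain independent of $k$.

Section 2 formulates the problem. Section 3 proves the inequality, and Section 4 presents the observers. Section 5 treats tracking and disturbance rejection, Section 6 gives an example, and Section 7 concludes the paper.

## 2 Preliminaries

We study the system
$$
\dot x_1=f_1(t,x,u),\qquad \dot x_2=f_2(t,x,u)+d(t)+w(t),\tag{1}
$$
with state $x=\operatorname{col}(x_1,x_2)$, input $u$, and disturbance $d$. The observer receives the signal $f_2(t,x(t),u(t))$ and the measurement $x_2+\nu$. The noise $\nu$ and the model error $w$ are measurable and locally bounded. The setting of He and Huang (2026) is $w=\nu=0$. The components of $x_2$ are processed separately, so we take $x_2$ to be scalar until Section 5.

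Fix $\Omega>0$. For $k\ge1$, let $\mathcal D_k$ be the set of real functions
$$
d(t)=a_0+\sum_{j=1}^k a_j\sin(\omega_jt+\phi_j),\qquad 0<\omega_j\le\Omega .\tag{2}
$$
The amplitudes are arbitrary and may vanish, and the frequencies may be arbitrarily close. Let $\mathcal P_k=\{p:p'\in\mathcal D_k\}$, which is obtained by adding multiples of $t$ to $\mathcal D_k$. Both sets are invariant under translation and reflection of time, and $\mathcal P_k-\mathcal P_k=\mathcal P_{2k}$. We write $\|g\|_I=\sup_{t\in I}|g(t)|$.

The available signal
$$
y(t):=x_2(t)+\nu(t)-\int_0^tf_2\,ds=x_2(0)+\int_0^t(d+w)\,ds+\nu(t)\tag{3}
$$
does not depend on the input.

**Definition 2.1.** An *observer* is any rule that assigns an estimate $\hat d(t)$ to the restriction of $y$ to $[0,t]$. It is *$(k,\gamma)$-exact at time $t$* if, when $w=0$,
$$
|\hat d(t)-d(t)|\le\gamma\|\nu\|_{[0,t]}\tag{4}
$$
for all $d\in\mathcal D_k$, all $x_2(0)$, and all $\nu$. The *optimal settling time* $t^*(k,\gamma)$ is the infimum of the times at which some observer is $(k,\gamma)$-exact, with $\inf\emptyset=\infty$.

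**Problem 1.** Determine $t^*(k,\gamma)$, and attain it by an observer that does not use $k$.

**Remark 2.1.** For the plant $\dot x_2=u+d$, the signal $y$ carries all available information about $d$. The observer of He and Huang also falls under Definition 2.1. Indeed, in their notation, with $\tilde x_2$ the difference between $\hat x_2$ and the measurement,
$$
\tfrac{d}{dt}(\hat\varrho+Ny)=M\hat\varrho,\qquad \tfrac{d}{dt}(\tilde x_2+y)=\hat d+K\tilde x_2,
$$
and their adaptation law is driven by $\hat\varrho$ and $\tilde x_2$.

The noise $\epsilon\sin\omega t$ produces the same $y$ as the disturbance $\epsilon\omega\cos\omega t$. Hence an observer that converges at all frequencies, even asymptotically, cannot have a finite noise gain.

Define
$$
\mu_k(T):=\sup\{|p'(0)|:\ p\in\mathcal P_k,\ \|p\|_{[-T,0]}\le1\}.\tag{5}
$$
This quantity is nondecreasing in $k$ and nonincreasing in $T$. If $I$ is a compact interval of length at least $2T$, each of its points is an endpoint of a subinterval of length $T$. Therefore,
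$$
\|p'\|_I\le\mu_k(T)\|p\|_I,\qquad p\in\mathcal P_k.\tag{6}
$$

We use two classical inequalities.

- *Bernstein's inequality* (Boas, 1954). If $g$ is entire, of exponential type at most $\sigma$, and bounded on $\mathbb R$, then $\|g^{(j)}\|_{\mathbb R}\le\sigma^j\|g\|_{\mathbb R}$.
- *Hoeffding's inequality* (Hoeffding, 1963). The average of $k$ independent variables in $[-B,B]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-k\epsilon^2/(2B^2)}$.

## 3 A Markov-Type Inequality

### 3.1 Growth in the Complex Plane

Let us first bound an exponential sum away from the interval on which it is observed. For real arguments, a bound of this Chebyshev type was obtained by Zhang (2026), who also describes a route through a weighted half-line and Laguerre polynomials. We need the complex version and include a proof. It uses the Müntz–Legendre basis of Borwein, Erdélyi, and Zhang (1994) and a truncation of the half-line as in Erdélyi (2017).

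**Lemma 3.1.** Let $p(z)=\sum_{j=1}^nc_je^{i\omega_jz}$ with $c_j\in\mathbb C$ and $\omega_j\in[-\sigma,\sigma]$. Then, for all $T>0$ and $z\in\mathbb C$,
$$
|p(z)|\le\sqrt{2n}\,\exp\big(\sigma|\operatorname{Im}z|+16n\sqrt{|z|/T}\big)\|p\|_{[-T,0]}.
$$

*Proof:* We may assume that the $\omega_j$ are distinct. Let $\lambda=64n/T$, and equip the span of the exponentials with the inner product
$$
\langle p,q\rangle=\lambda\int_{-\infty}^0e^{\lambda s}p(s)\overline{q(s)}\,ds
$$
and its norm $\|\cdot\|_2$. Integration by parts gives
$$
\langle p',q\rangle+\langle p,q'\rangle=\lambda p(0)\overline{q(0)}-\lambda\langle p,q\rangle .\tag{7}
$$
Let $\varphi_1,\ldots,\varphi_n$ be the Gram–Schmidt basis. In this basis, differentiation has the matrix $\Delta+E$, where $\Delta=\operatorname{diag}(i\omega_j)$ and $E$ is strictly upper triangular. Taking $p=q=\varphi_l$ in (7) gives $|\varphi_l(0)|=1$. Taking $p=\varphi_l$ and $q=\varphi_j$ with $j<l$ then gives $|E_{jl}|=\lambda$.

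Translation by $z$ has the matrix
$$
e^{z(\Delta+E)}=\sum_{r=0}^{n-1}z^r\int e^{s_0z\Delta}Ee^{s_1z\Delta}\cdots Ee^{s_rz\Delta}\,ds_1\cdots ds_r .
$$
Here the integral is over the simplex $s_0,\ldots,s_r\ge0$, $s_0+\cdots+s_r=1$, of volume $1/r!$. Column $l$ of the $r$th integrand is a sum over $\binom{l-1}{r}$ increasing chains of indices. Each chain contributes at most $\lambda^re^{\sigma|\operatorname{Im}z|}$ in modulus. Hence
$$
|\varphi_l(z)|\le e^{\sigma|\operatorname{Im}z|}\sum_{r\ge0}\frac{(n\lambda|z|)^r}{(r!)^2}\le e^{\sigma|\operatorname{Im}z|+2\sqrt{n\lambda|z|}},
$$
and the Cauchy–Schwarz inequality yields
$$
|p(z)|\le\sqrt n\,e^{\sigma|\operatorname{Im}z|+2\sqrt{n\lambda|z|}}\|p\|_2.\tag{8}
$$
By (8), the part of $\|p\|_2^2$ coming from $s<-T$ is at most
$$
n\|p\|_2^2\int_{64n}^\infty e^{-v+4\sqrt{nv}}\,dv\le2ne^{-32n}\|p\|_2^2\le\tfrac12\|p\|_2^2 .
$$
Thus $\|p\|_2^2\le2\|p\|_{[-T,0]}^2$. Substituting this into (8) completes the proof. $\square$

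The next lemma converts growth bounds into bounds on the derivative.

**Lemma 3.2.** For every $\epsilon>0$, there exists $\delta\in(0,1)$ such that the following hold for all $\sigma>0$ and all entire functions $p$.

(a) If $\log|p(z)|\le\delta+\sigma|\operatorname{Im}z|+\delta\sqrt{\sigma|z|}$ on $\mathbb C$, then $|p'(0)|\le(1+\epsilon)\sigma$.

(b) Suppose $a\ge1/\delta$, $|p|\le1$ on $[-a/(\delta\sigma),0]$, and
$$
\log|p(z)|\le a+\sigma|\operatorname{Im}z|+\delta\sqrt{a\sigma|z|}\quad\text{on }\mathbb C.
$$
Then $|p'(0)|\le(4/\pi+\epsilon)a\sigma$.

*Proof:* By scaling, let $\sigma=1$. The hypotheses become stronger as $\delta$ decreases. It therefore suffices to exclude, for each part, a sequence of counterexamples with $\delta\to0$.

In part (a), such a sequence is locally bounded. By Montel's theorem, a subsequence converges locally uniformly to an entire $g$ with $|g(z)|\le e^{|\operatorname{Im}z|}$ and $|g'(0)|\ge1+\epsilon$. This contradicts Bernstein's inequality.

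For part (b), let $b=2/\pi$. Using principal roots, define
$$
U(z)=\int_0^z\sqrt{b/s-1}\,ds,\qquad z\in G:=\mathbb C\setminus\big((-\infty,0]\cup[b,\infty)\big).
$$
The function $\operatorname{Re}U$ extends continuously to $\mathbb C$. It equals $0$ on $(-\infty,0]$, increases on $[0,b]$, and equals $\pi b/2=1$ on $[b,\infty)$.

In the upper half-plane, $U(z)=-iz+\frac{ib}{2}\log z+O(1)$ as $|z|\to\infty$. Thus $\operatorname{Re}U-\operatorname{Im}z$ is a bounded harmonic function there with nonnegative boundary values. By symmetry, $\operatorname{Re}U(z)\ge|\operatorname{Im}z|$ everywhere.

For a counterexample $p$, the subharmonic function $v(z)=a^{-1}\log|p(az)|$ satisfies
$$
v(z)\le1+|\operatorname{Im}z|+\delta\sqrt{|z|}\ \text{ on }\mathbb C,\qquad v\le0\ \text{ on }[-1/\delta,0].
$$
On $G\cap\{|z|<1/\delta\}$, consider the nonnegative harmonic function
$$
H(z)=\operatorname{Re}\Big(U(z)+\delta\sqrt z+\frac8\pi\arctan\sqrt{\delta z}\Big).
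$$
The real part of $\arctan$ is positive in the right half of the unit disk and equals $\pi/4$ on its open arc. Hence the boundary values of $H$ are at least $0$ on $[-1/\delta,0]$, at least $1+\delta\sqrt z$ on $[b,1/\delta]$, and at least $|\operatorname{Im}z|+2$ on the rest of the circle. By the maximum principle, $v\le H$.

Let $g(\zeta)=p(\zeta/a)$. Along the sequence, $\delta\to0$ and $a\to\infty$. Since $U(z)=2\sqrt{bz}\,(1+O(z))$ near the origin,
$$
\log|g(\zeta)|\le aH(\zeta/a^2)=2\sqrt b\,\operatorname{Re}\sqrt\zeta+o(1)
$$
uniformly on bounded sets. A subsequence therefore converges to an entire $g_\infty$ with
$$
|g_\infty(-s^2)|\le e^{2\sqrt b|\operatorname{Im}s|},\qquad |g_\infty'(0)|\ge4/\pi+\epsilon.
$$
Bernstein's inequality for the second derivative of $s\mapsto g_\infty(-s^2)$ gives $2|g_\infty'(0)|\le4b=8/\pi$, a contradiction. $\square$

### 3.2 A Nearly Extremal Signal

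We next use a classical confluent hypergeometric integral to show that the constant $4/\pi$ is approached.

**Lemma 3.3.** For each $b>0$, there exist random variables $\omega\in(-1,1)\setminus\{0\}$ and $\phi\in\mathbb R$, and a number $B$ with
$$
1\le B\le C_0\sqrt{1+b}\,e^{\pi b/2},
$$
such that $f(t)=B\,\mathbb E\cos(\omega t+\phi)$ satisfies $f'(0)=2b$ and $|f|\le1$ on $(-\infty,0]$. Here $C_0$ is an absolute constant.

*Proof:* Let $c=\frac14+\frac{ib}2$ and $\psi(\omega)=(1-\omega)^{c-1}(1+\omega)^{\bar c-1}$ on $(-1,1)$. The beta integral gives
$$
\int\psi=\frac{|\Gamma(c)|^2}{\sqrt{2\pi}},\qquad \int|\psi|=\frac{\Gamma(1/4)^2}{\sqrt{2\pi}}.
$$
By Stirling's formula, $B:=\int|\psi|\big/\int\psi$ obeys the stated bound. Put
$$
f(t)=\int_{-1}^1e^{i\omega t}\psi(\omega)\,d\omega\Big/\int_{-1}^1\psi(\omega)\,d\omega .
$$
Since $\psi(-\omega)=\overline{\psi(\omega)}$, the function $f$ is real. It has the required form when $\omega$ has density proportional to $|\psi|$ and $\phi=\arg\psi(\omega)$.

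The function $(1-\omega^2)\psi$ vanishes at $\pm1$ and has derivative $-(ib+\omega/2)\psi$. Integration by parts therefore gives
$$
tf''+\tfrac12f'+(t-b)f=0,\qquad f(0)=1.
$$
In particular, $f'(0)=2b$. Moreover, $F(s)=f(-s^2)$ satisfies
$$
F''+4(b+s^2)F=0,\qquad F(0)=1,\quad F'(0)=0.
$$
The Sonin function $F^2+(F')^2/(4(b+s^2))$ has derivative $-s(F')^2/(2(b+s^2)^2)\le0$ for $s\ge0$. Hence $|F|\le1$. $\square$

### 3.3 The Inequality

Let
$$
\ell=\log(e+\Omega T),\qquad L=L_k(T)=\log(e+k/\ell).
$$

**Theorem 3.1.** For every $\epsilon>0$, there is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all $k\ge1$ and $\Omega,T>0$,
$$
\mu_k(T)\le\Big(\frac2\pi+\epsilon\Big)\Omega L+C_\epsilon\Big(\Omega+\frac{k^2}T\Big),\tag{9}
$$
$$
\mu_k(T)\ge\max\Big\{\Big(\frac2\pi-\epsilon\Big)\Omega L-C_\epsilon\Omega,\ \ \Omega,\ \ \frac{4k^2}T\Big\},\tag{10}
$$
and
$$
\mu_k(T)\le(1+\epsilon)\Omega\quad\text{whenever }\Omega T\ge e^{C_\epsilon k}.\tag{11}
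$$

*Proof:* The function $t$ is the $C^1$ limit of $\sin(\omega t)/\omega$ on compact intervals as $\omega\to0$. Thus each element of $\mathcal P_k$ is such a limit of elements of $\mathcal D_{k+1}$. Replacing $k$ by $k+1$ affects only the constants in (9) and (11). It therefore suffices to prove these upper bounds for $p\in\mathcal D_k$ with $\|p\|_{[-T,0]}\le1$. We proceed in four steps.

*Step 1: a growth bound from the standard device of taking powers.* For an integer $m\ge1$, the function $p^m$ is a sum of at most $n_m=\binom{2k+m}{m}$ exponentials with frequencies in $[-m\Omega,m\Omega]$. Applying Lemma 3.1 to $p^m$ gives
$$
\log|p(z)|\le a_m+\Omega|\operatorname{Im}z|+16n_m\sqrt{|z|/T},\qquad a_m:=\frac{\log(2n_m)}{2m}.\tag{12}
$$
In Steps 2 and 3, $\delta$ is the number given by Lemma 3.2.

*Step 2: proof of (11).* Take $m=Kk$ with $K$ a positive integer. Then
$$
n_m\le\big(e(1+K/2)\big)^{2k},\qquad a_m\le\frac{2+\log(1+K/2)}K.
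$$
Fix $K$, depending only on $\delta$, so that the last bound is at most $\delta$. For a suitable $C_\epsilon$, the condition $\Omega T\ge e^{C_\epsilon k}$ implies $16n_m/\sqrt T\le\delta\sqrt\Omega$. Lemma 3.2(a) with $\sigma=\Omega$ now gives (11).

*Step 3: proof of (9).* By (12), Lemma 3.2(b) applies with
$$
a=\max\{a_m,1/\delta\},\qquad \sigma=\Omega+\frac{256n_m^2}{\delta^2aT}+\frac a{\delta T}.
$$
Since $a_m\le n_m$, it yields
$$
|p'(0)|\le(4/\pi+\epsilon)a_m\Omega+C'_\epsilon(\Omega+n_m^2/T).\tag{13}
$$
Choose $m=\max\{1,\lfloor\ell/(16L)\rfloor\}$. Then $m\ge\ell/(32L)$. Since $k\le\ell e^L$, we have $2k/m\le64Le^L$. From $n_m\le(e(1+2k/m))^m$ and $L\ge1$, we obtain
$$
2a_m\le\log(130eLe^L)\le L+\log L+6\le7L.\tag{14}
$$
If $m=1$, then $n_m^2\le9k^2$. If $m>1$, then (14) gives $n_m^2\le e^{14Lm}\le e^\ell=e+\Omega T$. In both cases, $n_m^2/T\le9k^2/T+\Omega$. Inserting this and (14) into (13), and using $\log L=o(L)$, proves (9).

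*Step 4: proof of (10).* The function $\sin\Omega t$ gives $\mu_k(T)\ge\Omega$. Next, let $Q_k$ be the Chebyshev polynomial of degree $k$. For small $\omega>0$, the function
$$
p(t)=Q_k\Big(2\,\frac{1-\cos\omega(t+T)}{1-\cos\omega T}-1\Big)
$$
belongs to $\mathcal D_k$ and is bounded by $1$ on $[-T,0]$. Its derivative $p'(0)=2k^2\omega\cot(\omega T/2)$ tends to $4k^2/T$ as $\omega\to0$.

For the remaining bound, rescale time so that $\Omega=1$, and let $\epsilon<1$. We may assume that $L$ exceeds a constant depending on $\epsilon$, since smaller values are absorbed in $C_\epsilon$. Take $f$ and $B$ from Lemma 3.3 with $b=(1-\epsilon)L/\pi$. Following Maurey's sampling method (Pisier, 1981), draw $k$ independent copies of $(\omega,\phi)$ and set
$$
p(t)=\frac Bk\sum_{j=1}^k\cos(\omega_jt+\phi_j)\in\mathcal D_k.
$$
Consider the event that $|p'(0)-f'(0)|\le\epsilon$ and that $|p-f|\le\epsilon$ at all multiples of $\epsilon/(2B)$ in $[-T,0]$. By Hoeffding's inequality, it fails with probability at most
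$$
4\Big(\frac{BT}\epsilon+1\Big)e^{-k\epsilon^2/(2B^2)}<\frac{4B}\epsilon\,e^{\ell-k\epsilon^2/(2B^2)}.
$$
Since $\ell\ge1$, the right-hand side is at most $1$ provided that
$$
k/\ell\ge2B^2\epsilon^{-2}\log(4eB/\epsilon).
$$
This holds for large $L$, because $k/\ell=e^L-e$ and $B^2\le C_0^2(1+L)e^{(1-\epsilon)L}$.

Hence the event occurs for some $p$. As $p-f$ is $2B$-Lipschitz, this $p$ satisfies $\|p\|_{[-T,0]}\le1+2\epsilon$. Consequently,
$$
\mu_k(T)\ge\frac{2b-\epsilon}{1+2\epsilon}\ge\Big(\frac2\pi-2\epsilon\Big)L-1 .
$$
Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$

## 4 Two Disturbance Observers

### 4.1 Disturbance Estimation in Optimal Time

Given $\gamma>0$, let $K(t)$ be the largest $k\ge1$ with $\mu_{2k}(t)\le\gamma$. By (10), only finitely many $k$ qualify. Define
$$
\hat d(t)=\inf_{p\in\mathcal P_{K(t)}}\big\{p'(t)+\gamma\|y-p\|_{[0,t]}\big\},\tag{15}
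$$
and set $\hat d(t)=0$ if no $k$ qualifies. This observer depends only on $\gamma$ and $\Omega$.

Formula (15) is the extension formula of McShane (1934), and the comparison of two signals used below is standard in optimal recovery (Micchelli and Rivlin, 1977). The new content of the next theorem lies in the thresholds and times that Theorem 3.1 provides.

**Theorem 4.1.** Consider system (1) with $w=0$ and frequencies bounded by $\Omega$. For every $k\ge1$,
$$
t^*(k,\gamma)=\inf\{t>0:\mu_{2k}(t)\le\gamma\},\tag{16}
$$
and observer (15) is $(k,\gamma)$-exact at every $t>t^*(k,\gamma)$. Moreover, the following hold.

(i) If $\gamma<\Omega$, then $t^*(k,\gamma)=\infty$.

(ii) If $\gamma>\Omega$, then $t^*(k,\gamma)$ is finite for every $k$. There exist $c,C>0$, depending only on $\gamma/\Omega$, such that for all sufficiently large $k$,
$$
e^{ck}\le\Omega\,t^*(k,\gamma)\le e^{Ck}.
$$

(iii) If $\gamma=\alpha\Omega\log k$ with fixed $0<\alpha<2/\pi$, then, as $k\to\infty$,
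$$
\Omega\,t^*(k,\gamma)=\exp\big(k^{1-\pi\alpha/2+o(1)}\big).
$$

(iv) For each $\alpha>2/\pi$, there exist $C_\alpha$ and $k_\alpha$ such that, for $k\ge k_\alpha$ and $\gamma\ge\alpha\Omega\log k$,
$$
16k^2/\gamma\le t^*(k,\gamma)\le C_\alpha k^2/\gamma .
$$

*Proof:* Suppose some observer is $(k,\gamma)$-exact at time $t$. Write any $p\in\mathcal P_{2k}$ as $p_1-p_2$ with $p_1,p_2\in\mathcal P_k$. The record $y=p_1$ arises from $d=p_1'$ without noise, so $\hat d(t)=p_1'(t)$. The same record arises from $d=p_2'$ with $\nu=p$. Hence (4) gives $|p'(t)|\le\gamma\|p\|_{[0,t]}$, that is, $\mu_{2k}(t)\le\gamma$.

Conversely, suppose $\mu_{2k}(t)\le\gamma$. Then $k\le K(t)$, and $y=p_0+\nu$ with $p_0\in\mathcal P_{K(t)}$ and $p_0'=d$. Taking $p=p_0$ in (15) gives $\hat d(t)\le d(t)+\gamma\|\nu\|_{[0,t]}$. For any $p\in\mathcal P_{K(t)}$, the difference $p-p_0$ lies in $\mathcal P_{2K(t)}$. Thus, with all norms taken on $[0,t]$,
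$$
p'(t)+\gamma\|y-p\|\ge d(t)-\gamma\|p-p_0\|+\gamma\|y-p\|\ge d(t)-\gamma\|\nu\|.
$$
This proves (4). Since $\mu_{2k}$ is nonincreasing, (16) and the assertion about (15) follow.

Part (i) follows from (10). In part (ii), finiteness and the upper bound follow from (11). For the lower bound, (10) shows that $\mu_{2k}(t)\le\gamma$ forces $L_{2k}(t)\le C'$, where $C'$ depends only on $\gamma/\Omega$. Therefore $\log(e+\Omega t)\ge2ke^{-C'}$.

For part (iii), fix $s\in(0,1)$ and let $\Omega t=\exp(k^s)$. Then $L_{2k}(t)=(1-s)\log k+O(1)$ and $k^2/(\Omega t)\to0$. By (9) and (10),
$$
\mu_{2k}(t)=\Big(\frac2\pi(1-s)+o(1)\Big)\Omega\log k.
$$
For large $k$, this is below $\gamma$ if $s>1-\pi\alpha/2$ and above $\gamma$ if $s<1-\pi\alpha/2$. The claim follows from (16).

In part (iv), the lower bound follows from $\mu_{2k}(t)\ge16k^2/t$. Since $L_{2k}(t)\le\log(e+2k)$, inequality (9) provides $\eta,C''>0$, depending only on $\alpha$, such that
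$$
\mu_{2k}(t)\le(1-\eta)\gamma+C''k^2/t
$$
for all large $k$. This gives the upper bound. $\square$

**Remark 4.1.** The lower bounds persist if any finite term independent of $d$, $x_2(0)$, and $\nu$ is added to the right-hand side of (4). It suffices to multiply $p_1$ and $p_2$ by a large constant in the proof.

The same proof shows that an observer using only $y$ on $[t-T,t]$ needs $\gamma\ge\mu_{2k}(T)\ge16k^2/T$. Thus, at a fixed gain, no window of fixed length works for all $k$.

### 4.2 An Adaptive Observer with a Delay-Line Internal Model

The minimization in (15) is nonconvex in the frequencies. We now construct an observer that uses linear programs and also tolerates the model error $w$.

Let $h=1/(2\gamma)$, and let $J\ge1$ be the number of derivatives to be estimated. Define the commuting operators
$$
(Sg)(t)=g(t-h),\qquad (Ag)(t)=\frac1h\int_{t-h}^tg(s)\,ds,\qquad \nabla=\frac{1-S}h .
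$$
The internal model is a delay line fed by $\varrho:=\nabla y$. By (3), on $[h,t]$,
$$
\varrho=Ad+\xi,\qquad |\xi|\le\varepsilon(t):=\|w\|_{[0,t]}+4\gamma\|\nu\|_{[0,t]},\tag{17}
$$
where $\xi=Aw+\nabla\nu$.

At each time $\tau=nh$, $n=0,1,\ldots$, let $N=\lfloor n/(J+1)\rfloor-1$. For $\theta\in\mathbb R^{N+1}$, write $\Theta=\sum_{r=0}^N\theta_rS^r$. The adaptation law selects any solution of the linear program
$$
\min_{\|\theta\|_1\le2}\ \max_{0\le l\le JN}\big|\big((1-\Theta A)\varrho\big)(\tau-lh)\big|.\tag{18}
$$
On $[\tau,\tau+h)$, with this $\theta$ held fixed, the estimate of $d^{(j)}$ is
$$
\hat d_j=(\Theta\nabla)^j\Theta\varrho,\qquad j=0,\ldots,J.\tag{19}
$$
All estimates are set to zero while $N<1$. Since $\tau\ge(J+1)(N+1)h$, formulas (18) and (19) use $\varrho$ only on $[h,t]$.

**Remark 4.2.** The cancellation of $f_2$ and the reuse of one parameter vector for all derivatives follow He and Huang (2026). The idea of fitting a norm-constrained filter and comparing it with an ideal reproducing filter comes from Juditsky and Nemirovski (2009); see also Harchaoui et al. (2018) and Ostrovskii (2024). Those works treat Gaussian noise and constrain the Fourier transform of the filter.

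For $d\in\mathcal D_k$, let $V\subset\mathcal D_k$ be the real span of $1$ and the functions $\cos\omega_jt$ and $\sin\omega_jt$. This space is invariant under translations and under $D=d/dt$.

**Lemma 4.1.** Suppose $N\ge1$ and $\mu_k(Nh/2)\le\gamma$. Let $I=[s-Mh,s]$, where $s\in\mathbb R$ and $M\ge N$ is an integer. Then, for all $p\in V$,
$$
\|Dp\|_I\le\gamma\|p\|_I,\qquad \|Ap\|_I\le1.3\|p\|_I,\qquad \|p\|_I\le2\max_{0\le l\le M}|(Ap)(s-lh)|.\tag{20}
$$
Moreover, there exists $\theta^*\in\mathbb R^{N+1}$ with $\|\theta^*\|_1\le2$ such that $\Theta^*Ap=p$ for all $p\in V$.

*Proof:* The first inequality is (6). On $V$, we have $A=\int_0^1e^{-vhD}dv$. Thus, in the operator norm induced by $\|\cdot\|_I$,
$$
\|A-1\|\le\int_0^1(e^{v/2}-1)\,dv<0.3 .
$$
This gives the second inequality, and also $\|Ap\|_I\ge0.7\|p\|_I$.

Every point of $I$ is within $h/2$ of some $s-lh$. Applying the first inequality to $Ap$ gives
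$$
\|Ap\|_I\le\max_l|(Ap)(s-lh)|+\tfrac14\|Ap\|_I.
$$
Since $0.7\cdot0.75>1/2$, the third inequality follows.

Now take $s=0$ and $M=N$. The map $((Ap)(-rh))_{r=0}^N\mapsto p(0)$ is a well-defined linear functional on a subspace of $\mathbb R^{N+1}$, of norm at most $2$ for the maximum norm. By the Hahn–Banach theorem, it is represented by some $\theta^*$ with $\|\theta^*\|_1\le2$. Applying the representation to all translates of $p$ gives $\Theta^*Ap=p$. $\square$

**Theorem 4.2.** Consider system (1) with $d\in\mathcal D_k$ and the observer (18)–(19). For all $t\ge0$ and $j=0,\ldots,J$,
$$
|\hat d_j(t)|\le2(8\gamma)^j\big(\|d\|_{[0,t]}+\varepsilon(t)\big).\tag{21}
$$
Whenever $\mu_k\big(t/(3J+3)\big)\le\gamma$,
$$
|\hat d_j(t)-d^{(j)}(t)|\le22(8\gamma)^j\big(\|w\|_{[0,t]}+4\gamma\|\nu\|_{[0,t]}\big).\tag{22}
$$
In particular, if $\gamma>\Omega$, then (22) holds for all $t$ beyond the finite time $3(J+1)t^*(k,\gamma)$.

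*Proof:* The operators $\Theta$, $A$, and $\nabla$ have gains at most $2$, $1$, and $4\gamma$ in the supremum norm. This gives (21).

Let $t\in[\tau,\tau+h)$ satisfy the hypothesis of (22), and write $\varepsilon=\varepsilon(t)$. By (10), $t\ge24(J+1)h$, so $N\ge23$. Therefore
$$
t<(J+1)(N+2)h\le\tfrac32(J+1)Nh.
$$
Hence $\mu_k(Nh/2)\le\gamma$, and Lemma 4.1 applies.

Since $Ad\in V$, we have $(1-\Theta^*A)\varrho=(1-\Theta^*A)\xi$. The optimal value of (18) is thus at most $3\varepsilon$. For the selected $\theta$, let $q=(1-\Theta A)d\in V$. Then
$$
Aq=(1-\Theta A)\varrho-(1-\Theta A)\xi,
$$
so $|(Aq)(\tau-lh)|\le6\varepsilon$ for $0\le l\le JN$. By (20), $\|q\|_{[\tau-JNh,\tau]}\le12\varepsilon$.

Translation by $t-\tau$ acts on $V$ as $e^{(t-\tau)D}$ and has norm at most $e^{1/2}$. Consequently,
$$
\|q\|_I\le20\varepsilon,\qquad I=[t-JNh,t].\tag{23}
$$
On $V$, we have $\nabla=DA$. Using $1-(\Theta A)^{j+1}=\sum_{r=0}^j(\Theta A)^r(1-\Theta A)$, we obtain
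$$
\hat d_j-d^{(j)}=(\Theta\nabla)^j\Theta\xi-\sum_{r=0}^j\Theta^rA^rD^jq.
$$
At time $t$, the first term is at most $2(8\gamma)^j\varepsilon$ in modulus. For $r\le J$ and any function $g$, we have $|(\Theta^rg)(t)|\le2^r\|g\|_I$. By (20) and (23), the sum is therefore at most
$$
20\varepsilon\gamma^j\sum_{r=0}^j2.6^r\le20(3.6\gamma)^j\varepsilon.
$$
Adding the two bounds gives (22). The last assertion follows from $\mu_k\le\mu_{2k}$ and Theorem 4.1. $\square$

For $J=1$, the estimate $\hat d_0$ is thus $(k,88\gamma)$-exact at all $t>6t^*(k,\gamma)$. We next return to the noise-free setting of He and Huang.

**Corollary 4.1.** Let $w=\nu=0$.

(i) Let $\gamma(t)>0$ tend to infinity, however slowly. At time $t$, use the output of (18)–(19) computed from the stored record with the parameter $\gamma(t)$. Then, for every trigonometric polynomial $d$, of any order and with any frequencies, $\hat d_j(t)=d^{(j)}(t)$ for $j=0,\ldots,J$ and all sufficiently large $t$.

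(ii) Let $\gamma>\Omega$ be fixed, and let $d$ be a uniform limit of functions in $\bigcup_k\mathcal D_k$, possibly with infinitely many frequencies. Then $\lim_{t\to\infty}(\hat d_0(t)-d(t))=0$.

*Proof:* (i) The observer uses neither $k$ nor $\Omega$, so we may choose them to fit $d$. For large $t$, we have $\mu_k(t/(3J+3))\le\mu_k(1)\le\gamma(t)$, and (22) applies.

(ii) Given $\epsilon>0$, choose $k$ and $d^\circ\in\mathcal D_k$ with $\|d-d^\circ\|_{[0,\infty)}\le\epsilon$. Apply Theorem 4.2 to $d^\circ$ with model error $d-d^\circ$. This gives $\limsup_{t\to\infty}|\hat d_0(t)-d(t)|\le23\epsilon$. $\square$

## 5 Tracking and Disturbance Rejection

Let $x_2$ now be a vector, and run (18)–(19) on each component. Let $\chi=\operatorname{col}(d,\dot d,\ldots,d^{(J)})$ and $\hat\chi=\operatorname{col}(\hat d_0,\ldots,\hat d_J)$. Consider a controller driven by the measured state, the reference, and $\hat\chi$. Denote by $\tilde x$ the error state of the plant and this controller. As in He and Huang (2026), the controller is required to provide input-to-state stability.

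**Assumption 5.1.** For every locally bounded measurable input $v=\operatorname{col}(\hat\chi-\chi,w,\nu)$, the solutions exist for all $t\ge0$ and satisfy
$$
\|\tilde x(t)\|\le\beta(\|\tilde x(s)\|,t-s)+\kappa(\|v\|_{[s,t]}),\qquad t\ge s\ge0,
$$
where $\beta$ is of class $\mathcal{KL}$ and $\kappa$ is of class $\mathcal K$.

**Theorem 5.1.** Suppose Assumption 5.1 holds, $\gamma>\Omega$, the components of $d$ belong to $\mathcal D_k$ for some unknown $k$, and $w$ and $\nu$ are bounded. Then $\tilde x$ and $\hat\chi$ are bounded. For $t\ge t_1>3(J+1)t^*(k,\gamma)$,
$$
\|\tilde x(t)\|\le\beta(\|\tilde x(t_1)\|,t-t_1)+\kappa\big(C(\|w\|_{[0,\infty)}+\|\nu\|_{[0,\infty)})\big),
$$
where $C$ depends only on $\gamma$, $J$, and the dimension of $x_2$. If $w=\nu=0$, then $\lim_{t\to\infty}\tilde x(t)=0$.

*Proof:* By (3), the signal $\hat\chi$ does not depend on the control, and by (21) it is bounded. Assumption 5.1 with $s=0$ shows that $\tilde x$ is bounded. On $[t_1,\infty)$, inequality (22) bounds $v$ by $C(\|w\|_{[0,\infty)}+\|\nu\|_{[0,\infty)})$. Assumption 5.1 with $s=t_1$ completes the proof. $\square$

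**Remark 5.1.** Theorem 5.1 does not distinguish between matched and unmatched disturbances. The result for unmatched disturbances in He and Huang (2026, Theorem 4.2) assumes PE, which is not needed here.

## 6 An Example

Consider the following system with an unmatched disturbance:
$$
\dot x_1=g(t,x_1)+u,\qquad \dot x_2=x_1+d(t).
$$
The function $g$ is known, and $x_1$ and $x_2+\nu$ are measured. For a smooth reference $r$, take $J=1$, any $\gamma>\Omega$, and
$$
u=-g(t,x_1)+\ddot r-\hat d_1-2(x_1+\hat d_0-\dot r)-(x_2+\nu-r).
$$
The tracking error $z=x_2-r$ obeys
$$
\ddot z+2\dot z+z=-(\hat d_1-\dot d)-2(\hat d_0-d)-\nu .
$$
The impulse response $te^{-t}$ of this equation is nonnegative and has unit integral. Hence, for every $k$ and every $d\in\mathcal D_k$, inequality (22) gives
$$
\limsup_{t\to\infty}|z(t)|\le(704\gamma^2+176\gamma+1)\|\nu\|_{[0,\infty)}.
$$
This bound is independent of the number, amplitudes, and spacing of the sinusoids. Without noise, the forcing term vanishes for $t>6t^*(k,\gamma)$.

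By Theorem 4.1, this time is very sensitive to the gain when $k$ is large. For $\gamma=\pi^{-1}\Omega\log k$, it is $\Omega^{-1}\exp(k^{1/2+o(1)})$. Tripling the gain reduces it to the order of $k^2/(\Omega\log k)$.

## 7 Conclusion

We have determined the least time in which a band-limited trigonometric-polynomial disturbance can be estimated exactly from the signal (3) with a prescribed noise gain. One observer with growing memory attains this time for every number of sinusoids. The gain threshold for solvability is $\Omega$, and the asymptotic threshold for polynomial settling time is $(2/\pi)\Omega\log k$. An observer based on linear programming achieves the same guarantee up to constant factors in gain and time, and yields disturbance rejection without PE under an input-to-state stability assumption.

The borderline cases $\gamma=\Omega$ and $\alpha=2/\pi$ are not settled here. It also remains open whether a convex observer can attain the optimal time at the prescribed gain.
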